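\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[authoryear,round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\NP}{\mathsf{NP}}
\newcommand{\coNP}{\mathsf{coNP}}
\newcommand{\DP}{\mathsf{D}^{\mathsf{P}}}
\newcommand{\FPNP}{\mathsf{FP}^{\mathsf{NP}}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\begin{document}

\title{A Complexity Dichotomy for Inverse Integer Linear Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

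\begin{abstract}
The inverse of a mixed integer linear optimization problem (MILP) asks for the
smallest change of the objective that makes a given target optimal. Bulut and
Ralphs showed that, over all MILPs and with possibly infeasible targets,
verifying a primal bound, a dual bound, and the optimal value of this problem
is complete for $\coNP$, $\NP$, and $\DP$, respectively. We strengthen this to
a dichotomy under the $\ell_1$, $\ell_2$, and $\ell_\infty$ norms. For every
class of bounded integer programs generated by finitely many types of
constraints, either the inverse problem is polynomially solvable, or all three
completeness results hold within the class, with a feasible vertex as the
target and with polynomially bounded data. In every hard class, computing the
optimal value is complete for $\FPNP$. Under the $\ell_1$ and $\ell_2$ norms,
this too holds with polynomially bounded data, although the forward value then
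requires only logarithmically many $\NP$ queries. As a consequence, the decision
versions of the forward, separation, and inverse problems can be matched by
Karp reductions within each class.
\end{abstract}

\section{Introduction}

In this paper, we determine which types of constraints make inverse integer
linear optimization hard, and how hard it then becomes. Our starting point is
the main result of \citet{BR}. Over the class of all mixed integer linear
optimization problems (MILPs), verifying a primal bound, a dual bound, and the
optimal value of the inverse problem is complete for $\coNP$, $\NP$, and $\DP$,
respectively. Their reductions rely on a target vector that need not be
feasible. They also leave open whether the equivalence of optimization and
separation \citep{GLS} has a version that includes the inverse problem and uses
Karp reductions.

We consider every class of bounded integer programs that is generated by
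finitely many types of constraints. If the class admits a certain randomized
rounding, its inverse problem is polynomially solvable
(Theorem~\ref{th:easy}). For \emph{every other} such class, we prove the
following under the $\ell_1$, $\ell_2$, and $\ell_\infty$ norms.
\begin{itemize}
\item The three completeness results hold within the class, even if the target
is a vertex of the convex hull of solutions and all data are polynomially
bounded (Theorem~\ref{th:verify}).
\item Computing the optimal value of the inverse problem is complete for
$\FPNP$. For $\ell_1$ and $\ell_2$, this holds with polynomially bounded data
(Theorem~\ref{th:value}).
\end{itemize}
The first statement yields the Karp version of the equivalence for all classes
considered here (Corollary~\ref{cor:karp}). The second shows where the
equivalence ends: with polynomially bounded data, the inverse value is harder to
compute than the forward value unless $\PP=\NP$ (Corollary~\ref{cor:harder}).
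The upper bounds hold for arbitrary MILPs, so both completeness theorems apply
in particular to the class studied by Bulut and Ralphs.

\subsection{Formulations}

The \emph{forward problem} is to maximize $d^\top x$ over
\[
\cS=\{x\in\Z^r\times\R^{n-r}\mid Ax\le b\},
\]
where all data are rational. Given an estimate $c\in\Q^n$ of the objective, a
\emph{target} $x^0\in\Q^n$, and $p\in[1,\infty]$, the \emph{inverse problem} is
\begin{equation}\label{eq:inv}\tag{IMILP}
z_p=\min\{\|c-d\|_p \mid d^\top(x-x^0)\le 0\ \ \forall x\in\cS\}.
\end{equation}
Objective coefficients may have either sign. Let $\cC(x^0)$ be the closure of
$\cone\{x-x^0\mid x\in\cS\}$, so that the feasible set of~\eqref{eq:inv} is the
polar of $\cC(x^0)$. Throughout, $1/p+1/q=1$. Writing
$\|c-d\|_p=\max\{v^\top(c-d)\mid\|v\|_q\le1\}$ and applying the minimax theorem
gives the standard dual formulation
\begin{equation}\label{eq:dual}\tag{IMILP-D}
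z_p=\max\{c^\top v\mid v\in\cC(x^0),\ \|v\|_q\le 1\}.
\end{equation}

\subsection{Constraint Templates}

A \emph{template} $\Gamma$ consists of a finite nonempty interval $D$ of
integers and finitely many sets of the form
$R=\{y\in D^k\mid A_Ry\le b_R\}$, where $k$ may depend on $R$. A
\emph{$\Gamma$-program} is a set $\cS\subseteq D^n$ given by a list of
constraints $(x_{i_1},\dots,x_{i_k})\in R$ with $R\in\Gamma$. Indices may
repeat. For example, $D=\{0,1\}$ and the constraint type $y_1+y_2\le1$ give the
stable set problem. The template is fixed and is not part of the input.

An operation $f:D^m\to D$ is a \emph{polymorphism} of $\Gamma$ if, applied
coordinatewise, it maps any $m$ points of any $R\in\Gamma$ to a point of $R$.
It then does the same for every $\Gamma$-program. An operation is \emph{cyclic}
if $m\ge2$ and $f(t_1,\dots,t_m)=f(t_2,\dots,t_m,t_1)$ for all $t$.

\begin{definition}
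A \emph{rounding} of arity $m$ is a random polymorphism $f:D^m\to D$ with
\[
\mathbb{E}\,f(t)=\frac{t_1+\dots+t_m}{m}\qquad\forall t\in D^m.
\]
It is \emph{cyclic} if every operation in its support is cyclic. The template is
\emph{roundable} if it has a cyclic rounding.
\end{definition}

A rounding turns the average of $m$ solutions into a random solution with the
same mean. Templates of difference constraints $y_1-y_2\le b$ are roundable:
choose $\min$ or $\max$ with probability $1/2$ each. We will see that the stable
set template is not.

\subsection{Previous Work}

\citet{AO} show that a polynomially solvable forward problem has a polynomially
solvable inverse under the $\ell_1$ and $\ell_\infty$ norms. \citet{Schulz}
proves that, for 0/1 programs with a known feasible point, optimization,
optimality testing, and inverse optimization are polynomially equivalent. These
are Cook reductions, which do not distinguish among $\NP$, $\coNP$, and $\DP$.
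That distinction is the contribution of \citet{BR}, whose certificate we reuse
in Theorem~\ref{th:upper}.

Hardness with a feasible target is known for particular problems.
\citet{Roland} treat the inverse knapsack problem, and \citet{LM} study inverse
problems in which the modifications must be integral. An unpublished manuscript
of \citet{WS} announces $\Delta_2^p$-hardness for unrestricted inverse integer
programming. Theorem~\ref{th:value} differs in applying to every hard template
and to polynomially bounded data. \citet{Gruene} prove a general
$\Sigma_2^p$-completeness theorem for \emph{partial} inverse problems with
bounds, in which only part of the target is prescribed.

Our dividing line comes from the dichotomy for valued constraint satisfaction,
due to \citet{KO}, \citet{KKR}, \citet{Bulatov}, and \citet{Zhuk}. In their
terminology, roundings are the fractional polymorphisms of $\Gamma$ together
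with the cost functions $x\mapsto\pm x$. Their work already classifies the
\emph{forward} problem as polynomially solvable or $\NP$-hard. It does not
control the value of the inverse problem, which depends on every auxiliary
variable that a reduction introduces. We obtain that control by symmetrization.
The device of hiding a 3-coloring by permuting its colors is borrowed from the
zero-knowledge protocol of \citet{GMW}.

Section~\ref{sec:background} states the results we cite.
Section~\ref{sec:faces} describes the faces available in a template that is not
roundable, and Section~\ref{sec:main} proves the dichotomy.

\section{Computational Complexity}\label{sec:background}

\subsection{Complexity Classes}

\paragraph{Class $\DP$.} This class consists of the intersections of a language
in $\NP$ with a language in $\coNP$. Deciding, for two Boolean formulas, whether
the first is satisfiable and the second is not is complete for $\DP$
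\citep{PY}. Completeness of a decision problem always refers to Karp reductions.

\paragraph{Class $\FPNP$.} This class consists of the functions computable in
polynomial time with an $\NP$ oracle. Its decision analogue is $\Delta_2^p$, and
$\Theta_2^p$ is the subclass of $\Delta_2^p$ in which all queries are made in
one parallel round. Completeness of a function refers to \emph{metric
reductions}, which make one call to the function and process the answer in
polynomial time. For a formula $\varphi$ in $k\ge1$ variables, let
$\theta(\varphi)$ be the largest integer in $\{0,\dots,2^k-1\}$ whose binary
digits satisfy $\varphi$, or $0$ if there is none.

\begin{proposition}[\citealp{Krentel}]\label{pr:krentel}
The function $\theta$ is complete for $\FPNP$. If every function in $\FPNP$ can
be computed in polynomial time with logarithmically many $\NP$ queries, then
$\PP=\NP$.
\end{proposition}

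We call an objective \emph{small} if it is an integer vector encoded in unary.
Thus, hardness for small objectives means that the reduction produces
polynomially bounded coefficients.

\subsection{Constraint Satisfaction}

An operation $f$ is \emph{idempotent} if $f(e,\dots,e)=e$ for all $e$. A
\emph{clone} is a set of operations that contains the projections and is closed
under composition. Polymorphisms and roundings are defined as above for any
relations on a finite set $E\subset\Z$.

\begin{proposition}[\citealp{BJ,BK}]\label{pr:taylor}
Let $\cA$ be a clone of idempotent operations on a finite set $E$ that contains
no cyclic operation. Then there are a set $B\subseteq E$ closed under $\cA$ and
a surjection $\beta:B\to\{0,1\}$ such that each $m$-ary $f\in\cA$ has an index
$j$ with $\beta(f(t))=\beta(t_j)$ for all $t\in B^m$.
\end{proposition}

\begin{proposition}[\citealp{Bulatov,Zhuk}]\label{pr:csp}
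Suppose that finitely many relations on a finite set $E$ have a common
idempotent cyclic polymorphism. Then feasibility of systems built from these
relations and from equations $x_i=e$ with $e\in E$ can be decided in polynomial
time.
\end{proposition}

\begin{proposition}[\citealp{KKR}]\label{pr:blp}
Suppose that finitely many relations on a finite set $E\subset\Z$ have a cyclic
rounding. Let $\cS'\subseteq E^n$ be the nonempty solution set of a system built
from them, and let $E_i=\{x_i\mid x\in\cS'\}$. Consider the polytope whose points
consist of
\begin{itemize}
\item a probability distribution $\mu_i$ on $E_i$ for each variable, and
\item for each constraint $(x_{i_1},\dots,x_{i_k})\in R$, a probability
distribution on $R$ with marginals $\mu_{i_1},\dots,\mu_{i_k}$.
\end{itemize}
For every $d\in\Z^n$, the maximum of $\sum_i d_i\sum_e e\,\mu_i(e)$ over this
polytope equals $\max_{x\in\cS'}d^\top x$.
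\end{proposition}

The last statement is the theorem that, in the presence of a cyclic fractional
polymorphism, the basic LP relaxation of a $(1,\infty)$-minimal instance is
exact. We have specialized it to the cost functions $x\mapsto\pm x$, with an
integer coefficient read as a repeated term.

\section{Roundings and Faces}\label{sec:faces}

In this section, we show that a template that is not roundable realizes every
Boolean relation as a face, with uniquely determined auxiliary variables.
Lemmas~\ref{lem:core} and~\ref{lem:clone} are polyhedral forms of known facts on
valued constraint languages \citep{KO,FZ}, and we include their short proofs.

Fix $\Gamma$. Let $E\subseteq D$ be the set of values that occur as a coordinate
of a vertex of $\conv(\cS)$ for some $\Gamma$-program $\cS$. For any
$\Gamma$-program, every face of $\conv(\cS)$ is then the convex hull of the
$E$-valued points of $\cS$ that it contains.

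The $m$-ary polymorphisms themselves form a $\Gamma$-program $\cP_m$. It has a
variable $f(t)$ for each $t\in D^m$, and a constraint $f(y^1,\dots,y^m)\in R$
for all $R\in\Gamma$ and $y^1,\dots,y^m\in R$. A rounding is precisely a
representation of the point $\mathrm{avg}_m=((t_1+\dots+t_m)/m)_{t\in D^m}$ as a
convex combination of points of $\cP_m$.

\begin{lemma}\label{lem:core}
There is an $E$-valued rounding $\rho$ of arity one. Every operation $f$ in the
support of any rounding satisfies $f(e,\dots,e)=e$ for all $e\in E$.
\end{lemma}

\begin{proof}
The identity is a point of $\cP_1$, and writing it as a convex combination of
vertices gives $\rho$. Let $e$ be a coordinate of a vertex $x$ of $\conv(\cS)$.
For a rounding $f$, the random point $f(x,\dots,x)$ lies in $\cS$ and has mean
$x$, so it equals $x$ with probability one.
\end{proof}

Let $\cA$ consist of the restrictions to $E$ of all operations that lie in the
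support of some $E$-valued rounding.

\begin{lemma}\label{lem:clone}
The set $\cA$ is a clone of idempotent operations. If it contains a cyclic
operation, then $\Gamma$ is roundable.
\end{lemma}

\begin{proof}
Idempotence follows from Lemma~\ref{lem:core}. For a uniformly random index $j$,
the map $t\mapsto\rho(t_j)$ is an $E$-valued rounding, so $\cA$ contains the
projections. If $f,g_1,\dots,g_k$ are independent $E$-valued roundings of
matching arities, then $f(g_1,\dots,g_k)$ is an $E$-valued rounding. Hence $\cA$
is closed under composition.

Suppose that the restriction to $E$ of an $E$-valued rounding $f$ of arity $m$
is cyclic with positive probability. With $\rho$ independent of $f$, the
rounding $t\mapsto f(\rho(t_1),\dots,\rho(t_m))$ is cyclic on $D$ with positive
probability. By compactness, some $m$-ary rounding minimizes the probability
$\pi$ of not being cyclic, and $\pi<1$. Take independent copies $g,g'$ of it, and
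let $\sigma$ be the cyclic shift. Then
\[
t\mapsto g'\bigl(g(t),g(\sigma t),\dots,g(\sigma^{m-1}t)\bigr)
\]
is a rounding, and it is cyclic whenever $g$ or $g'$ is. Therefore
$\pi\le\pi^2$, which gives $\pi=0$.
\end{proof}

For the rest of this section, suppose that $\Gamma$ is not roundable. By
Lemma~\ref{lem:clone}, Proposition~\ref{pr:taylor} provides $B$ and $\beta$. Put
$a_1=\max B$, and label the two classes so that $\beta(a_1)=1$. Put
\[
a_0=\max\beta^{-1}(0),\qquad \delta=a_1-a_0,\qquad \Delta=\max D-\min D,
\]
so that $1\le\delta\le\Delta$. The values $a_0$ and $a_1$ will represent the
Boolean values $0$ and $1$. We write $\mathbf e_j$ for the $j$th unit vector.

\begin{definition}
A \emph{gadget} for a nonempty set $T\subseteq\{0,1\}^k$ consists of a
$\Gamma$-program, an integer objective, and a map $\lambda_T$ on $T$ such that
the $E$-valued maximizers of the objective are exactly the points
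$(a_{t_1},\dots,a_{t_k},\lambda_T(t))$ with $t\in T$. We call $\lambda_T(t)$ the
\emph{auxiliary block}.
\end{definition}

Gadgets can be \emph{glued}. Let $\Sigma$ be a satisfiable system of Boolean
constraints in which every variable occurs in a constraint and every constraint
has a gadget. Introduce one integer variable for each Boolean variable and a
private auxiliary block for each constraint. Impose all the gadget programs, and
let $w$ be the sum of their objectives. Each solution of $\Sigma$ determines a
feasible point, its \emph{lift}, at which all summands are maximal. Hence the
$E$-valued maximizers of $w$ are exactly the lifts. This remains true when a
variable is repeated within a constraint.

\begin{lemma}\label{lem:gadget}
Every nonempty $T\subseteq\{0,1\}^k$ has a gadget.
\end{lemma}

\begin{proof}
First let $T=\{\mathbf e_1,\mathbf e_2,\mathbf e_3\}$. Let $F$ be the set of
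$E$-valued points of $\cP_3$ in the smallest face of $\conv(\cP_3)$ that
contains $\mathrm{avg}_3$. Every $E$-valued ternary rounding is supported in
$F$. Moreover, $\mathrm{avg}_3$ is in the relative interior of $\conv(F)$, so
some rounding has support equal to $F$. The restrictions to $E$ of the members
of $F$ are therefore exactly the ternary members of $\cA$.

Let $t^1=(a_1,a_0,a_0)$, $t^2=(a_0,a_1,a_0)$, and $t^3=(a_0,a_0,a_1)$. For
$f\in F$, the three values $f(t^i)$ lie in $B$, and exactly one lies in
$\beta^{-1}(1)$. By the choice of $a_0$ and $a_1$,
\[
f(t^1)+f(t^2)+f(t^3)\le a_1+2a_0.
\]
Equality holds precisely on $F_1\cup F_2\cup F_3$, where
$F_j=\{f\in F\mid (f(t^1),f(t^2),f(t^3))=t^j\}$. Each $F_j$ is nonempty because
$\cA$ contains the projections.

Choose an integer linear function $\Lambda$ that is injective on $F$, and let
$\Lambda_j$ be its maximum on $F_j$. On $F_j$, the affine function
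\[
\delta\Lambda(f)-\sum_{i=1}^3\Lambda_i\,\bigl(f(t^i)-a_0\bigr)
\]
equals $\delta(\Lambda(f)-\Lambda_j)$. Its maximum over $F_1\cup F_2\cup F_3$ is
thus attained at exactly one point of each $F_j$. We have selected these three
points from the $E$-valued points of $\cP_3$ by three successive linear
maximizations. Since that set is finite, a single integer objective selects the
same points. Listing the coordinates $t^1,t^2,t^3$ first gives the gadget.

Now let $T$ be arbitrary, and take a circuit of AND and NOT gates that reads all
$k$ inputs and recognizes $T$. We express it by Boolean equations in which three
variables sum to one. The equation $\zeta+\zeta+y=1$ forces $\zeta=0$ and $y=1$,
and we apply it to the output $y$ of the circuit. A negation is expressed by
$y+\bar y+\zeta=1$. A conjunction $y_3=y_1\wedge y_2$ is expressed, with new
variables $\xi_1,\xi_2,\xi_3$, by
\[
y_3+\xi_1+\bar y_1=1,\qquad y_3+\xi_2+\bar y_2=1,\qquad \xi_1+\xi_2+\xi_3=1.
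\]
Every $t\in T$ extends to exactly one solution of this system, and no other
input extends. Gluing gives a gadget for $T$.
\end{proof}

\section{Complexity of the Inverse Problem}\label{sec:main}

In this section, we prove the two sides of the dichotomy. Unless stated
otherwise, $p\in\{1,2,\infty\}$. We use the fact that linear and convex
quadratic programs can be solved exactly in polynomial time \citep{KTK}.

\subsection{Polynomially Solvable Cases}

\begin{theorem}\label{th:easy}
If $\Gamma$ is roundable, then the forward, separation, and inverse problems for
$\Gamma$-programs are solvable in polynomial time, for arbitrary targets.
\end{theorem}

\begin{proof}
Let $f$ be a cyclic rounding independent of $\rho$. The restriction of
$\rho\circ f$ to $E$ is a cyclic rounding of the relations $R\cap E^k$, and its
operations are idempotent by Lemma~\ref{lem:core}. By
Proposition~\ref{pr:csp}, we can test whether $\cS'=\cS\cap E^n$ is empty and
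compute the sets $E_i$. If $\cS'$ is empty, so is $\cS$, and all three problems
are trivial. Otherwise, Proposition~\ref{pr:blp} gives a description of
polynomial size,
\[
\conv(\cS)=\conv(\cS')=\{Wy\mid Gy=g,\ y\ge0\}.
\]
The forward and separation problems are then linear programs. By LP duality,
\eqref{eq:inv} becomes
\[
\min_{d,\pi}\{\|c-d\|_p\mid G^\top\pi\ge W^\top d,\ g^\top\pi\le d^\top x^0\},
\]
which is a linear program or, after squaring the objective, a convex quadratic
program.
\end{proof}

For the stable set problem on a triangle, the polytope of
Proposition~\ref{pr:blp} contains a point with means $(1/2,1/2,1/2)$, which is
outside $\conv(\cS)$. The stable set template is therefore not roundable.

\subsection{General Case}

\paragraph{Definitions.} We keep the abbreviations of \citet{BR} for the
verification problems.

\begin{definition}
The input consists of $\cS$, $c$, $x^0$, and, for the first three problems,
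$\gamma\in\Q$.
\begin{itemize}
\item \textbf{IMPVP} (primal bound): decide whether $z_p\le\gamma$.
\item \textbf{IMDVP} (dual bound): decide whether $z_p\ge\gamma$.
\item \textbf{IMOVP} (optimal value): decide whether $z_p=\gamma$.
\item \textbf{IMVAL}: compute $z_p$ if $p\in\{1,\infty\}$, and $z_2^2$ if $p=2$.
\end{itemize}
\end{definition}

The forward problems MPVP, MDVP, and MOVP ask whether $\max_{x\in\cS}c^\top x$ is
at least, at most, and equal to a given number. The decision version of
separation, MEM, asks whether a given rational point lies in $\conv(\cS)$.

\paragraph{Informal Discussion.} If we may choose the constraints freely, a
feasible target is easy to arrange. For a 3-CNF formula $\varphi$, let
$\cS_\varphi$ be the set of $(s,y)\in\{0,1\}\times\{-1,0,1\}^k$ such that either
$s=0$, or $y$ is binary and satisfies $\varphi$. It is described by $y_i\ge s-1$
and the usual clause inequalities relaxed by $4(1-s)$. At the feasible target
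$0$, the cone $\cC(0)$ is the half-space $s\ge0$ if $\varphi$ is satisfiable, and
the hyperplane $s=0$ otherwise. On $\cS_{\varphi_1}\times\cS_{\varphi_2}$ with
objective $s_1+2s_2$, we get $z_p=\|(\iota_1,2\iota_2)\|_p$, where
$\iota_j\in\{0,1\}$ indicates satisfiability of $\varphi_j$. Taking $\gamma=1$
proves the three hardness results for unrestricted programs, with a feasible
target and for every $p\in[1,\infty]$.

This works because the variables $y$ can move freely around the target, so they
contribute nothing to the norm in~\eqref{eq:dual}. An arbitrary template offers
no such freedom. The norm then depends on the unknown witness, on the auxiliary
blocks, and on cancellation between different witnesses. Our remedy is to build
a program with enough symmetry that the optimum of~\eqref{eq:dual} is attained at
an average of solutions, and that this average can be written down without
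knowing any solution.

\paragraph{Formal Proofs.} We begin with three lemmas. In the first two,
$\Gamma$ is not roundable and $p\in[1,\infty]$ is arbitrary. The first restricts
the inverse problem to a face.

\begin{lemma}\label{lem:penalty}
Let $\Sigma$ be a Boolean system satisfied by the zero vector, and let
$\cS\subseteq D^n$ and $w$ be obtained from it by gluing. Let $x^0$ be the lift
of zero, and let $V$ be the set of \emph{displacements} $x-x^0$ of the other
lifts $x$. For $c'\in\Z^n$, put $M=2n\Delta\|c'\|_1$ and $c=c'+Mw$. Then $x^0$
is a vertex of $\conv(\cS)$, and
\begin{align}
z_p&=\max\Bigl(\{0\}\cup\{c'^\top v/\|v\|_q\mid v\in\conv(V)\}\Bigr),
\label{eq:face}\\
\max_{x\in\cS}c^\top(x-x^0)&=\max\bigl(\{0\}\cup\{c'^\top v\mid v\in V\}\bigr).
\label{eq:forward}
\end{align}
\end{lemma}

\begin{proof}
The sum of the coordinates that represent Boolean variables is positive on $V$.
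Hence $0\notin\conv(V)$, and $x^0$ is a vertex of the face that maximizes $w$.
Every $E$-valued $x\in\cS$ that is not a lift satisfies $w^\top(x-x^0)\le-1$ and
$\|x-x^0\|_q\le n\Delta$. In particular $c^\top(x-x^0)\le0$, which
proves~\eqref{eq:forward}.

Let $z'$ be the right-hand side of~\eqref{eq:face}, so that
$0\le z'\le\|c'\|_1$. Since $w$ vanishes on $V$, \eqref{eq:dual} gives
$z_p\ge z'$. Conversely, write $v\in\cC(x^0)$ as $v'+v''$, where $v'\in\cone(V)$
and $v''$ is a nonnegative combination of vectors $x-x^0$ for $E$-valued points
$x$ that are not lifts. If $\mu$ is the total weight of the latter combination,
then $\|v''\|_q\le\mu n\Delta$ and
\[
c^\top v\le z'\|v'\|_q+\|c'\|_1\|v''\|_q-M\mu
\le z'\|v\|_q+2\|c'\|_1\|v''\|_q-M\mu\le z'\|v\|_q.
\]
Thus $z_p\le z'$.
\end{proof}

We will glue only gadgets from a finite list that depends on $\Gamma$. The
entries of $w$ are then polynomially bounded, so $c$ is polynomially bounded
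whenever $c'$ is. The next lemma is the central construction. We say that a
Boolean circuit with inputs $(\eta,\eta')$ \emph{represents} the set
$X\subseteq\{-1,1\}^m$ of those $\eta$ for which it accepts $(\eta,\eta')$ for
some $\eta'$.

\begin{lemma}\label{lem:master}
Given a circuit representing $X\subseteq\{-1,1\}^m$ and $(h_0,h)\in\Z^{1+m}$,
one can construct in polynomial time a $\Gamma$-program $\cS$, a vertex $x^0$ of
$\conv(\cS)$, an integer vector $c$, and an affine map $v:\R^m\to\R^n$ such that
\begin{equation}\label{eq:master}
z_p=\max\left(\{0\}\cup\left\{\frac{\delta\,(h_0+h^\top\eta)}{\|v(\eta)\|_q}
\;\middle|\;\eta\in\conv(X)\right\}\right).
\end{equation}
The entries of $c$ are polynomially bounded if $h_0$ and $h$ are. The vector
$12v(0)$ is integral, with entries of absolute value at most $12\Delta$.
Furthermore, there are rational constants $\kappa\ge1$ and $\kappa'>0$,
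depending only on $\Gamma$, such that for all $\eta\in\R^m$,
\begin{gather}
1\le\|v(0)\|_q\le\|v(\eta)\|_q\le(1+\kappa\|\eta\|_1)\,\|v(0)\|_q,
\label{eq:normq}\\
\|v(\eta)\|_2^2=\|v(0)\|_2^2+\kappa'\|\eta\|_2^2.\label{eq:norm2}
\end{gather}
\end{lemma}

\begin{proof}
\emph{The Boolean system.} Convert the circuit to a 3-CNF formula and apply the
standard reduction to 3-coloring \citep{GJS}. This gives a graph without
isolated vertices that contains a triangle $u_+,u_-,u_0$ and further vertices
$u_1,\dots,u_m$ adjacent to $u_0$. A proper coloring $\chi$ defines a vector
$\eta(\chi)$ by $\eta_i(\chi)=\pm1$ if $\chi(u_i)=\chi(u_\pm)$. The vectors
obtained in this way are exactly the members of $X$.

The system $\Sigma$ has a Boolean variable $s$, a triple $\xi_u$ of Boolean
variables for each vertex $u$, and Boolean variables $y_i^+,y_i^-$ for
$i=1,\dots,m$. It uses two relations in $\{0,1\}^7$, where $j,k\in\{1,2,3\}$:
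\begin{align*}
T_{\ne}&=\{0\}\cup\{(1,\mathbf e_j,\mathbf e_k)\mid j\ne k\},\\
T_{=}&=\{0\}\cup\{(1,\mathbf e_j,\mathbf e_k)\mid j=k\}
\cup\{(0,\mathbf e_j,\mathbf e_k)\mid j\ne k\}.
\end{align*}
We require $(s,\xi_u,\xi_{u'})\in T_{\ne}$ for each edge $uu'$, and
$(y_i^\pm,\xi_{u_i},\xi_{u_\pm})\in T_=$ for each $i$ and each sign. Each
constraint is listed \emph{six times}, once for each permutation of the three
colors, applied to both triples. The copies are logically redundant, but each
receives its own auxiliary block.

The only solution with $s=0$ is zero. The solutions with $s=1$ correspond to the
proper colorings $\chi$, and they have $y_i^\pm=(1\pm\eta_i(\chi))/2$. Apply
Lemma~\ref{lem:penalty} with $c'$ equal to $h_0$ on $s$, to $\pm h_i$ on
$y_i^\pm$, and to zero elsewhere. The displacement $v^\chi$ of $\chi$ satisfies
\begin{equation}\label{eq:objective}
c'^\top v^\chi=\delta\,\bigl(h_0+h^\top\eta(\chi)\bigr).
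\end{equation}

\emph{Averaging.} Let $\tau$ be a permutation of the colors. Replacing $\chi$ by
$\tau\chi$ permutes the three coordinates of each $\xi_u$ and the six auxiliary
blocks of each constraint, in a way that depends only on $\tau$. This coordinate
permutation $\Pi_\tau$ fixes $x^0$ and $c'$, and $v^{\tau\chi}=\Pi_\tau v^\chi$.
Consequently, the linear map $\Pi=\frac16\sum_\tau\Pi_\tau$ preserves $c'^\top v$
and does not increase $\|v\|_q$.

We now compute $\Pi v^\chi$. The color permutations act transitively on ordered
pairs of distinct colors, and also on pairs of equal colors. Hence the part of
$\Pi v^\chi$ on $s$, the triples $\xi_u$, and the auxiliary blocks of the edges
is a vector $\bar v$ that does not depend on $\chi$. Explicitly, it equals
$\delta$ on $s$, $\delta/3$ on each color coordinate, and
$\frac16\sum_{j\ne k}\lambda_{T_{\ne}}(1,\mathbf e_j,\mathbf e_k)
-\lambda_{T_{\ne}}(0)$ on each block. Likewise, the part on $y_i^\pm$ and its six
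auxiliary blocks is one of two vectors $\psi^0,\psi^1$, according to the Boolean
value of $y_i^\pm$. These vectors depend only on the gadget for $T_=$, and their
entries on $y_i^\pm$ are $0$ and $\delta$. Put $\bar\psi=(\psi^1+\psi^0)/2$ and
$\psi=(\psi^1-\psi^0)/2$, and define
\[
v(\eta)=\Bigl(\bar v,\
\bigl(\bar\psi+\eta_i\psi,\ \bar\psi-\eta_i\psi\bigr)_{i=1}^m\Bigr).
\]
This map is computable from the graph, whether or not a proper coloring exists,
and $12v(0)$ has the stated form. We have $\Pi v^\chi=v(\eta(\chi))$. Since each
$\Pi_\tau$ maps $V$ to itself,
\[
\Pi(\conv(V))=v(\conv(X))\subseteq\conv(V).
\]
Applying $\Pi$ does not decrease a positive ratio in~\eqref{eq:face}, so we may
restrict that maximum to $v(\conv(X))$. With~\eqref{eq:objective}, this
proves~\eqref{eq:master}.

\emph{The norms.} The coordinate $s$ gives $\|v(0)\|_q\ge\delta\ge1$. The vectors
$v(\eta)$ and $v(-\eta)$ differ by a permutation of coordinates and have midpoint
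$v(0)$, so $\|v(0)\|_q\le\|v(\eta)\|_q$. The triangle inequality gives the last
bound in~\eqref{eq:normq} with $\kappa=2\|\psi\|_1\ge\delta$. The parallelogram
identity gives~\eqref{eq:norm2} with $\kappa'=2\|\psi\|_2^2$.
\end{proof}

The last lemma will let us encode a long number in the position of $\conv(X)$,
rather than in the objective. For $K\ge1$, let $m=4(K+1)$, and index the
coordinates by pairs $(i,j)$ with $0\le i\le K$ and $1\le j\le4$. Let
$g_{ij}=2^i$. We call $\eta\in\R^m$ \emph{level} if $\eta_{ij}$ does not depend
on $j$.

\begin{lemma}\label{lem:digits}
Let $t$ be an integer with $0\le t\le2^K$. Every level vector
$\bar\eta\in[-1/2,1/2]^m$ with $g^\top\bar\eta=2t$ is a convex combination of
vectors $\eta\in\{-1,1\}^m$ with $g^\top\eta=2t$.
\end{lemma}

\begin{proof}
Put $\mu_i=2\bar\eta_{i1}\in[-1,1]$, so that $\sum_i2^i\mu_i=t$. We generate a
random expansion of $t$. Start with $t_0=t$. For $i<K$, choose $\varepsilon_i$
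from $\{-1,1\}$ if $t_i$ is odd and from $\{-2,2\}$ if $t_i$ is even, in either
case with conditional mean $\mu_i$. Set $t_{i+1}=(t_i-\varepsilon_i)/2$, and
finally $\varepsilon_K=t_K$.

Since $|t_{i+1}|-2\le(|t_i|-2)/2$, we have $|t_K|\le2+(t-2)/2^K<3$. Thus every
$\varepsilon_i$ is an integer in $[-2,2]$. The identity
$\sum_i2^i\varepsilon_i=t$ always holds, so $\varepsilon_K$ also has the required
mean $\mu_K$. For each $i$, choose $(\eta_{i1},\dots,\eta_{i4})$ uniformly among
the sign vectors with sum $2\varepsilon_i$. Then $g^\top\eta=2t$ and
$\mathbb{E}\,\eta=\bar\eta$.
\end{proof}

We now turn to the main theorems. The upper bounds use the Carath\'eodory
certificate of \citet{BR}. We give the argument because our polytopes need not
be full-dimensional.

\begin{theorem}\label{th:upper}
For arbitrary MILPs and arbitrary targets, the IMPVP is in $\coNP$, the IMDVP is
in $\NP$, the IMOVP is in $\DP$, and IMVAL is in $\FPNP$.
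\end{theorem}

\begin{proof}
A certificate is a list $L$ of at most $n$ vectors, each of which either has the
form $x-x^0$ with $x\in\cS$ or satisfies $Av\le0$. A nonempty list must be
accompanied by a point of $\cS$. These conditions can be checked in polynomial
time and imply $L\subseteq\cC(x^0)$. Hence
\[
z_p(L)=\min\{\|c-d\|_p\mid d^\top v\le0\ \ \forall v\in L\}\le z_p.
\]
If $\cS$ is empty, the empty list gives equality. Otherwise, $\conv(\cS)$ is
generated by finitely many points of $\cS$ and rays of $\{v\mid Av\le0\}$, all of
polynomial encoding length \citep[Section~4.8]{CCZ}. Applying Carath\'eodory's
theorem to an optimal solution of~\eqref{eq:dual} gives a certificate of
polynomial length with $z_p(L)=z_p$.

The number $z_p(L)$, squared if $p=2$, is rational and computable in polynomial
time. Therefore both $z_p\ge\gamma$ and $z_p>\gamma$ are $\NP$ conditions, which
proves the first three claims. The output of IMVAL is a rational number of
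polynomial encoding length whose lower bounds can be certified in the same way.
Binary search with an $\NP$ oracle, followed by continued fraction rounding,
finds it.
\end{proof}

\begin{theorem}\label{th:verify}
If $\Gamma$ is not roundable, then the IMPVP, the IMDVP, and the IMOVP for
$\Gamma$-programs are complete for $\coNP$, $\NP$, and $\DP$, respectively.
Hardness holds even if $c$ is small and $x^0$ is a vertex of $\conv(\cS)$.
\end{theorem}

\begin{proof}
Given formulas $\varphi_1$ and $\varphi_2$, construct a circuit representing the
following set $X\subseteq\{-1,1\}^2$. It contains $(1,-1)$ and $(-1,1)$ exactly
when $\varphi_1$ is satisfiable. It contains $(1,1)$ exactly when $\varphi_2$ is
satisfiable. It never contains $(-1,-1)$.

Apply Lemma~\ref{lem:master} with $h_0=1$ and $h=(H,H)$, where $H>\kappa$ is a
fixed integer, and put $\gamma=\delta/\|v(0)\|_q$. By~\eqref{eq:master}
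and~\eqref{eq:normq}, there are three cases.
\begin{enumerate}[label=(\roman*)]
\item If neither formula is satisfiable, then $X$ is empty and $z_p=0<\gamma$.
\item If only $\varphi_1$ is satisfiable, then $0\in\conv(X)$ and $h^\top\eta=0$
on $\conv(X)$, so $z_p=\gamma$.
\item If $\varphi_2$ is satisfiable, then
$z_p\ge\gamma(1+2H)/(1+2\kappa)>\gamma$.
\end{enumerate}
Thus $z_p\le\gamma$ exactly when $\varphi_2$ is unsatisfiable, $z_p\ge\gamma$
exactly when at least one formula is satisfiable, and $z_p=\gamma$ exactly in
case~(ii). These conditions are hard for $\coNP$, $\NP$, and $\DP$, respectively.

For $p\in\{1,\infty\}$, the number $\gamma$ is rational, with polynomially
bounded numerator and denominator. For $p=2$, we have $\gamma=12\delta/\sqrt N$,
where $N=\|12v(0)\|_2^2$ is a polynomially bounded integer. In this case, take
the product of $N$ copies of the instance. Since the target is feasible, the cone
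of feasible objectives is the product of the $N$ cones, so $z_2$ is multiplied by
$\sqrt N$. The threshold becomes the integer $12\delta$.
Theorem~\ref{th:upper} completes the proof.
\end{proof}

\begin{theorem}\label{th:value}
If $\Gamma$ is not roundable, then IMVAL for $\Gamma$-programs is complete for
$\FPNP$. Hardness holds even if $x^0$ is a vertex of $\conv(\cS)$ and, for
$p\in\{1,2\}$, even if in addition $c$ is small.
\end{theorem}

\begin{proof}
Let $\varphi$ be a formula in $k$ variables. We show how to recover
$\theta=\theta(\varphi)$, or equivalently $t^*=2^k-\theta$, from one inverse
value. For $K\ge k$, let $m$ and $g$ be as in Lemma~\ref{lem:digits}. Let $X$
consist of the $\eta\in\{-1,1\}^m$ with $g^\top\eta=2(2^k-\theta')$, where
$\theta'$ is zero or a satisfying assignment of $\varphi$ read in binary. A
circuit of size polynomial in $K$ and the length of $\varphi$ represents $X$. We
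have
\begin{equation}\label{eq:halfspace}
g^\top\eta\ge2t^*>0\qquad\forall\eta\in\conv(X).
\end{equation}
By Lemma~\ref{lem:digits}, $\conv(X)$ contains every level vector in
$[-1/2,1/2]^m$ with $g^\top\eta=2t^*$.

\medskip\noindent\emph{The $\ell_\infty$ norm.} Take
$K=2k+3+\lceil\log_2\kappa\rceil$, and apply Lemma~\ref{lem:master} with
$h_0=2^{k+1}$ and $h=-g$. By~\eqref{eq:halfspace}, $h_0+h^\top\eta\le2\theta$ on
$\conv(X)$. Equality holds at the level vector $\eta^*\in\conv(X)$ with
$\eta^*_{Kj}=t^*/2^{K+1}$ and all other entries zero. Since
$\kappa\|\eta^*\|_1\le\kappa2^{k+1-K}\le2^{-k-2}$, \eqref{eq:master}
and~\eqref{eq:normq} give
\[
\theta-\frac14\le\frac{\theta}{1+2^{-k-2}}
\le\frac{z_\infty\|v(0)\|_1}{2\delta}\le\theta.
\]
Rounding recovers $\theta$.

\medskip\noindent\emph{The $\ell_2$ norm.} Take $K=k$, $h_0=1$, and $h=0$, so
that $c$ is polynomially bounded. By~\eqref{eq:halfspace},
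$\|\eta\|_2\ge2t^*/\|g\|_2$ on $\conv(X)$. Equality holds at the level vector
$2t^*g/\|g\|_2^2$. Its entries lie in $[0,1/2]$, because $t^*\le2^k$ and
$\|g\|_2^2\ge4^{k+1}$, so it belongs to $\conv(X)$. Now~\eqref{eq:master}
and~\eqref{eq:norm2} give
\[
\frac{\delta^2}{z_2^2}=\|v(0)\|_2^2+\frac{4\kappa'\,(t^*)^2}{\|g\|_2^2},
\]
from which we compute $t^*$.

\medskip\noindent\emph{The $\ell_1$ norm.} Here $q=\infty$, and
$\|v(\eta)\|_\infty$ may be determined by a coordinate that does not depend on
$\eta$. We therefore dilute such coordinates. Take $K=k$, and take $J=2\Delta$
disjoint copies of the system $\Sigma$ constructed for $X$ in
Lemma~\ref{lem:master}. For each of the $m$ coordinates of $\eta$, now indexed by
$i$, and for each sign, add a Boolean variable $o_i^\pm$ and the constraint
\[
(o_i^\pm,y_i^{\pm,1},\dots,y_i^{\pm,J})\in
\{0\}\cup\{(1,\mathbf e_j)\mid 1\le j\le J\},
\]
where $y_i^{\pm,j}$ belongs to copy $j$. List this constraint $J$ times, once for
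each cyclic shift of its last $J$ arguments.

Call a copy \emph{active} if its variable $s$ equals one. Two active copies would
have opposite vectors $\eta$, contradicting~\eqref{eq:halfspace}. Hence a nonzero
solution has exactly one active copy, and any copy with any proper coloring can
occur. Apply Lemma~\ref{lem:penalty} with $c'$ equal to one on the $J$ variables
$s$ and to zero elsewhere. Then $c$ is polynomially bounded and
$c'^\top v=\delta$ on $V$, so
\[
z_1=\frac{\delta}{\min\{\|v\|_\infty\mid v\in\conv(V)\}}.
\]

Shifting the copies cyclically, together with the $J$ auxiliary blocks of each new
constraint, is a coordinate permutation that maps $V$ to itself. As before, we
may restrict the minimum to points that are averaged over these shifts. Consider
the average of a displacement whose active copy has vector $\eta$. Each
coordinate belonging to a copy has absolute value at most $\Delta/J=1/2$. The
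part on $o_i^\pm$ and its $J$ auxiliary blocks equals $\frac12(1\pm\eta_i)\omega$,
where $\omega$ depends only on the new gadget and
$\|\omega\|_\infty\ge\delta\ge1$. Both statements pass to convex combinations,
with $\eta$ then ranging over all of $\conv(X)$. The norm of an averaged point is
therefore exactly $\frac12\|\omega\|_\infty(1+\|\eta\|_\infty)$.

By~\eqref{eq:halfspace}, $\|\eta\|_\infty\ge2t^*/\|g\|_1$ on $\conv(X)$. This
bound is at most $1/2$, so the constant vector that attains it belongs to
$\conv(X)$. We conclude that
\[
z_1=\frac{2\delta}{\|\omega\|_\infty\,(1+2t^*/\|g\|_1)},
\]
from which we compute $t^*$.

\medskip
In each case we have a metric reduction from $\theta$.
Proposition~\ref{pr:krentel} and Theorem~\ref{th:upper} complete the proof.
\end{proof}

The exception for $p=\infty$ cannot be removed unless $\PP=\NP$. If $D=\{0,1\}$
and $x^0\in\cS$, then $\cC(x^0)$ lies in a single orthant, where $\|\cdot\|_1$ is
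linear. By~\eqref{eq:dual}, $z_\infty$ is then either zero or of the form
$c^\top(x-x^0)/\|x-x^0\|_1$ with $x\in\cS$. For small $c$, there are polynomially
many candidate fractions, so logarithmically many $\NP$ queries suffice. The
choice of norm thus affects the complexity of computing the value, although the
three verification problems do not detect the difference.

We close with the consequences for the relationship between the forward,
separation, and inverse problems.

\begin{corollary}\label{cor:karp}
For every template $\Gamma$, the problems within each of the following groups,
restricted to $\Gamma$-programs, are Karp-equivalent, whether or not the target
is required to be feasible:
\begin{enumerate}[label=(\roman*)]
\item the MPVP, the IMDVP, and MEM;
\item the MDVP, the IMPVP, and the complement of MEM;
\item the MOVP and the IMOVP.
\end{enumerate}
\end{corollary}

\begin{proof}
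If $\Gamma$ is roundable, each problem is in $\PP$ and has both YES and NO
instances, so the claim holds. Otherwise, we show that the three groups are
complete for $\NP$, $\coNP$, and $\DP$. The inverse problems are covered by
Theorem~\ref{th:verify}. For the others, membership in these classes is standard;
for MEM, a certificate consists of at most $n+1$ points of $\cS$.

For hardness, use the instance in the proof of Theorem~\ref{th:verify}, before
taking products. By~\eqref{eq:forward} and~\eqref{eq:objective}, the forward value
exceeds $c^\top x^0$ by $0$, $\delta$, and $\delta(1+2H)$ in the three cases. The
bound $c^\top x^0+\delta$ therefore gives the hardness of the three forward
problems. For MEM, let $\varphi_2$ be unsatisfiable and query $x^0+v(0)$. If
$\varphi_1$ is satisfiable, this point is in $\conv(\cS)$. In any case, its
restriction to each gadget is a convex combination of maximizers of that gadget,
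so $w^\top v(0)=0$ and $c^\top v(0)=\delta$. If $\varphi_1$ is unsatisfiable, the
point thus violates the valid inequality $c^\top x\le c^\top x^0$.
\end{proof}

\begin{corollary}\label{cor:harder}
Let $\Gamma$ be a template that is not roundable, and let $p\in\{1,2\}$. Suppose
that IMVAL for $\Gamma$-programs with small objectives and feasible targets can be
solved in polynomial time with an oracle for the forward optimal value of
$\Gamma$-programs with small objectives. If a constant number of oracle calls
suffices, then $\PP=\NP$. If one round of parallel calls suffices, then
$\Delta_2^p=\Theta_2^p$.
\end{corollary}

\begin{proof}
A forward value with a small objective has polynomially many candidates. It can
be found with logarithmically many adaptive $\NP$ queries, or with one parallel
round. By Theorem~\ref{th:value}, the respective bound would then apply to every
function in $\FPNP$. The first claim follows from Proposition~\ref{pr:krentel},
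and the second from the definition of $\Theta_2^p$.
\end{proof}

\section{Conclusion and Future Directions}

We have shown that the completeness results of \citet{BR} require neither
infeasible targets, nor large coefficients, nor a free choice of constraints.
They hold for every template that is not roundable, and all remaining templates
are polynomially solvable. Within each template, the decision versions of the
forward, separation, and inverse problems correspond under Karp reductions.
Computing the optimal value separates the forward and inverse problems, because
an inverse instance with polynomially bounded data can encode polynomially many
adaptive $\NP$ queries.

Two limitations remain. First, the dichotomy and Corollary~\ref{cor:karp} concern
finite templates over a bounded integer domain. The hardness results extend to
any class of MILPs that contains a hard template, but we do not classify
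templates with continuous or unbounded variables. Second, we prove upper bounds
only for $p\in\{1,2,\infty\}$. For other values of $p$, the verification problems
for unrestricted programs remain hard with feasible targets, as shown in
Section~\ref{sec:main}. Checking our certificate, however, would require exact
comparisons of algebraic numbers that we do not know how to perform in polynomial
time.

\end{document}
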